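# Sharp limits on the prediction efficiency of row sampling for least-squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least-squares problems with data $(X,Y)\in\mathbb R^{n\times p}\times\mathbb R^n$ that are solved on a sample of $r$ rows, where the sample may depend on $X$ in any way. Raskutti and Mahoney bounded the prediction efficiency (PE) of leverage-score sampling by $O(n/r)$ in general, and by $O(k/r)$ when $k$ "heavy hitter" rows carry almost all of the leverage. We determine how far bounds of this type can be improved. For every prescribed decay of the leverage scores $\ell_i$ and every $r\ge(1+\eta)p$, we identify the minimax PE, up to a factor depending only on $\eta$, as the sum of two explicit terms. Whenever the first term dominates, it gives the minimax PE with the sharp constant. In its simplest form this term is $\big(\sum_i\sqrt{\ell_i(1-\ell_i)}\big)^2/(p(r-p))$. The main ingredient is a design on which *every* set of $r$ rows has PE at least $(1-o(1))(n-p)/(r-p)$, as soon as $r-p\gg\sqrt p$. Thus the classical volume sampling bound for subset selection is asymptotically optimal, including its constant.

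## 1 Introduction

Sketching replaces a large least-squares (LS) problem by a small one. When the responses follow a linear model, the price is a larger prediction error. Raskutti and Mahoney [17] found this price to be of order $n/r$ for the standard sketches with $r$ rows. They also found an exception: if the leverage scores are concentrated on a few rows, sampling can do much better.

This raises two questions. What can the leverage scores guarantee in general? And could a more careful choice of rows, made with full knowledge of the design, do better still? We answer both with matching upper and lower bounds.

### 1.1 Overview of the problem

Let $X\in\mathbb R^{n\times p}$ have rank $p$, and let $Y=X\beta+\epsilon$ with $\mathbb E[\epsilon]=0$ and $\mathbb E[\epsilon\epsilon^T]=I$. A *sampling matrix* is a matrix $S\in\mathbb R^{r\times n}$ with at most one non-zero entry in each row. Rows of the data may therefore be repeated and re-scaled. As in [17], $S$ may depend on $X$ but not on $Y$.

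The sketched estimator is $\beta_S=(SX)^\dagger SY$, and its prediction efficiency is
$$
C_{PE}(S)=\frac{\mathbb E\|X(\beta_S-\beta)\|_2^2}{\mathbb E\|X(\beta_{OLS}-\beta)\|_2^2},
$$
with expectations over $\epsilon$. If $\operatorname{rank}(SX)<p$, this ratio is unbounded in $\beta$, and we set $C_{PE}(S)=\infty$.

Let $U$ be an orthonormal basis of the column space of $X$, with rows $u_i^T$. The *leverage scores* $\|u_i\|_2^2$ lie in $[0,1]$ and sum to $p$. We ask how small $C_{PE}(S)$ can be made, given only how quickly these scores decay.

### 1.2 Prior results

Theorem 1 of [17] gives $C_{PE}=O(n/r)$ for re-scaled leverage-score sampling with $r\gtrsim p\log p$. Theorem 2 of [17] concerns sampling without re-scaling. It states the bound $44C^4c^{-2}k/r$ under a $k$-heavy hitter assumption: the $k$ largest scores lie in $[cp/k,Cp/k]$, and the others sum to at most $3/4$.

The best known bound for general designs and sample sizes is
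$$
\min_S C_{PE}(S)\le\frac{n-p+1}{r-p+1}.\tag{1}
$$
It is attained by greedy deletion and by volume sampling [3, 6, 8]; see [12] for the current state of these algorithms.

The known lower bounds do not match. Those of Avron and Boutsidis [3] are of order $n/r$. For orthonormal designs, the only improvement we know of is a factor $\log p$ at $r=p$, which comes from spanning trees of graphs [2, 3]. The bound of Pilanci and Wainwright [16] is also of order $n/r$, and for sampling it requires every row to be chosen with probability $O(r/n)$.

Sharp constants are known for particular sketches and for oblivious ones. Dobriban and Liu [9] found the limit $(n-p)/(r-p)$ for random orthogonal projections, and for uniform sampling of rotationally invariant designs. They also analyzed leverage-based sampling of elliptical designs. Epperly and Webber [10] proved that random orthogonal projections are worst-case optimal among oblivious embeddings. These results do not restrict a sampler that inspects $X$ and searches over all subsets.

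### 1.3 Our approach and main results

Section 2 replaces the heavy hitter assumption by an arbitrary bound on the tails of the leverage scores and defines the corresponding minimax PE. Section 3 contains three results.

- Theorem 1 is a version of (1) that adapts to the leverage scores.
- Theorem 2 shows that (1) is asymptotically exact, uniformly in $n$, when $r-p\gg\sqrt p$. At $r=p$ it raises the lower bound from order $(n/p)\log p$ to order $n/\sqrt p$.
- Theorem 3 combines the two to determine the minimax PE for every decay of the leverage scores.

The lower bounds rest on a comparison of two exponents. For a random design with $O(p)$ distinct rows, the chance that a fixed sample performs as if it had $k$ extra rows is exponentially small in $k^2$. There are only exponentially many samples in $p$ to consider, so none of them gains more than $O(\sqrt p)$ rows.

Section 4 works out examples, and Section 5 discusses what remains open. All proofs are in the Appendix.

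### 1.4 Additional related work

The distribution used in Theorem 1 is a case of the proportional volume sampling of Nikolov, Singh and Tantipongpipat [14]. Dereziński, Liang and Mahoney [7] proved a closely related covariance bound for samples of random size. Theorem 1 adds a fixed sample size and a smaller budget, which the sharp constant requires. Its proof uses ratios of elementary symmetric polynomials, as in Guruswami and Sinop [11].

Sampling in proportion to the square roots of the leverage scores is due to Ma et al. [13], who derived it as the asymptotically best re-scaled independent scheme for prediction. Discarding a tail of total leverage below one is the idea behind deterministic leverage-score sampling [15]. Playing an $e^{-ck^2}$ deviation bound against exponentially many subsets follows Szarek [18]. Borodow [4] studies leading constants for unweighted selection with worst-case responses and fixed $p$, which is a different criterion.

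## 2 General framework and structural results

### 2.1 A minimax framework

A *profile* is a sequence $1\ge\ell_1\ge\dots\ge\ell_n\ge0$ with sum $p$. Its tails are $\tau_k=\sum_{i>k}\ell_i$. Let $\mathcal X(\ell)$ be the set of rank-$p$ designs such that, for every $k$, the leverage scores other than the $k$ largest sum to at most $\tau_k$. It contains every design whose sorted scores equal $\ell$. For the flat profile $\ell_i=p/n$ it contains all designs.

The quantity we study is
$$
\mathcal R(\ell,r)=\sup_{X\in\mathcal X(\ell)}\ \min_{S}\ C_{PE}(S),\qquad p<r\le n,
$$
where $S$ ranges over sampling matrices with $r$ rows.

Two functions of the profile will describe $\mathcal R$. Let $n_1$ be the number of indices $i\ge1$ with $\tau_i\ge1$, so that the first $n_1$ rows are those outside the last unit of leverage. Define
$$
\Psi=\min\Big\{\frac1p\sum_{i\le n_1}\frac{\ell_i}{q_i}\ :\ 0<q_i\le1,\ \ \sum_{i\le n_1}(1-\ell_i)q_i\le r-p\Big\},\tag{2}
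$$
$$
\Gamma=\min\Big\{\frac{k}{pr(1-\tau_k)}\ :\ r\le k\le n,\ \ \tau_k<1\Big\}.\tag{3}
$$

The term $\Psi$ is the cost of the bulk of the design. It satisfies
$$
\frac{k_{\rm eff}}{r-p}\le\Psi\le1+\frac{k_{\rm eff}}{r-p},\qquad k_{\rm eff}=\frac1p\Big(\sum_{i\le n_1}\sqrt{\ell_i(1-\ell_i)}\Big)^2.\tag{4}
$$
The left inequality is Cauchy–Schwarz. For the right one, take $q_i=\min\{1,\theta\sqrt{\ell_i/(1-\ell_i)}\}$ with $\theta=(r-p)/\sqrt{p\,k_{\rm eff}}$. If no $q_i$ is capped at $1$, the left inequality is an equality. We also have $\Psi\ge1-2/p$, since $\tau_{n_1}<2$.

The term $\Gamma$ is the cost of the single worst-covered direction. It lies between $1/p$ and $n/(pr)$.

### 2.2 Structural results on sampling matrices

For a set $T$ of rows, write $M_T=U_T^TU_T$, with $\operatorname{tr}M_T^{-1}=\infty$ if $M_T$ is singular. The following form of the Gauss–Markov theorem is proved in Appendix A.1.

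**Lemma 1.** *If a sampling matrix $S$ uses the set of rows $T$, then $C_{PE}(S)\ge\frac1p\operatorname{tr}M_T^{-1}$. Equality holds if each row of $T$ is taken once, without re-scaling.*

We note three consequences.

- Neither re-scaling nor repetition can help, so it suffices to study subsets.
- Under Gaussian noise, LS on the rows $T$ is minimax among estimators that see $Y_T$. Our lower bounds therefore hold for all such estimators.
- By Lemma 1 of [17], the residual efficiency of a rank-preserving sketch is $C_{RE}=1+(C_{PE}-1)p/(n-p)$. Each bound below thus gives a bound on $C_{RE}$.

## 3 Main theoretical results

### 3.1 Random sampling methods

Given rates $q_i\in(0,1)$, we draw a set $T$ of exactly $r$ rows with probability proportional to
$$
\det(X_T^TX_T)\prod_{i\in T}\frac{q_i}{1-q_i}.
$$
Rates equal to $1$ are handled by a limit, and equal rates give ordinary volume sampling. The next result is proved in Appendix B.1.

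**Theorem 1.** *Let $X$ have leverage scores $\ell_i$, let $q\in(0,1]^n$, and let $Q=\operatorname{diag}(q)$. For every integer $r$ with*
$$
p+\sum_i(1-\ell_i)q_i\le r\le n,
$$
*there is a distribution on full-rank sets $T$ of $r$ rows such that*
$$
\mathbb E\,(X_T^TX_T)^{-1}\preceq X^\dagger Q^{-1}(X^\dagger)^T .
$$
*In particular, the expected PE is at most $\frac1p\sum_i\ell_i/q_i$.*

The theorem needs no assumption on $X$ and no logarithmic oversampling. With rates chosen as in (4), it shows that for every design and every $r>p$,
$$
\min_S C_{PE}(S)\le1+\frac{\big(\sum_{i=1}^n\sqrt{\ell_i(1-\ell_i)}\big)^2}{p(r-p)}.
$$

### 3.2 Lower bounds

Our second result gives one design that is hard for all samples of all sizes. It is proved in Appendix B.2.

**Theorem 2.** *For $\eta\in(0,1)$ let $c_\eta=3\lceil7/\eta\rceil^{5/2}$. For all $n\ge p\ge1$ there is an $n\times p$ design with orthonormal columns such that, for every $p\le r\le n$, every sampling matrix with $r$ rows satisfies*
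$$
C_{PE}(S)\ge(1-\eta)\,\frac{n-p+c_\eta\sqrt p}{r-p+c_\eta\sqrt p}.
$$

Together with (1), this gives
$$
\sup_X\min_S C_{PE}(S)=(1+o(1))\,\frac{n-p}{r-p}\qquad\text{as }\ \frac{r-p}{\sqrt p}\to\infty,
$$
uniformly in $n$. On the worst design, then, exhaustive search over all subsets has the same asymptotic PE as a random orthogonal projection that ignores $X$.

The case $r=p$ has a geometric meaning. Express each row of $U$ in a basis made of $p$ of the rows. The average squared norm of the coefficient vectors is $\frac1n\operatorname{tr}M_T^{-1}$. For a graph this is the average stretch of a spanning tree [3], which can always be made $O(\log p\log\log p)$ [1]. Theorem 2 shows that for general vectors with $n\ge2p$, every basis can have average stretch $\Omega(\sqrt p)$.

### 3.3 The minimax prediction efficiency

We can now state the main result, which is proved in Appendix B.3.

**Theorem 3.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for all $n$ and $p$, every profile $\ell$, and every $(1+\eta)p\le r\le n$,*
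$$
\max\Big\{(1-\eta)\Psi-C_\eta\Gamma,\ \frac{\eta}{10}\Gamma\Big\}\ \le\ \mathcal R(\ell,r)\ \le\ (1+\eta)\Psi+C_\eta\Gamma .
$$

First, the theorem determines the order of $\mathcal R$ for every profile. For $r\ge2p$, we have with universal constants
$$
\mathcal R(\ell,r)\asymp1+\frac{k_{\rm eff}}{r}+\Gamma.\tag{5}
$$
In this range, bounded PE can be guaranteed if and only if $r\gtrsim k_{\rm eff}$ and $\Gamma=O(1)$.

Second, suppose that $r/p$ stays bounded away from $1$ and that $\Gamma=o(\Psi)$. Then
$$
\mathcal R(\ell,r)=(1+o(1))\,\Psi.\tag{6}
$$
The condition $\Gamma=o(\Psi)$ holds for every profile when $pr/n\to\infty$, and in particular whenever $n=o(p^2)$.

## 4 Examples

**Heavy hitters.** Suppose only that $\tau_k\le3/4$, and let $(1+\eta)p\le r\le k$. Then $\Gamma\le4k/(pr)$, and constant rates in (2) give $\Psi\le(k-p+1)/(r-p)$. Hence, as $p\to\infty$,
$$
\mathcal R\le(1+o(1))\frac{k-p}{r-p}.
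$$
The heavy scores need not be comparable, and the factor $44C^4c^{-2}$ of [17] disappears. Theorem 2, applied with $k$ non-zero rows, shows that this bound is optimal under the assumption $\tau_k\le3/4$.

**Heavier tails.** Spread leverage $p-\tau$ evenly over $k$ rows and $\tau$ evenly over the rest, where $1\le\tau\le p/2$ and $p\ll r\le k\ll n$. Then $\Gamma=n/(pr)$. The constant $3/4$ can therefore be replaced by any constant below $1$, but at $1$ the dependence on $n$ returns. If $\tau\to\infty$, no rate is capped, and (6) gives
$$
\mathcal R=(1+o(1))\,\frac{\big(\sqrt{(p-\tau)k}+\sqrt{\tau n}\big)^2}{pr}.
$$
This interpolates between the rates $k/r$ and $n/r$ of [17].

**Power laws.** Let $\ell_i\asymp\min\{1,(p/i)^a\}$ with $a>1$ fixed and $n\gg p^{a/(a-1)}$. The tail drops below $3/4$ only after about $p^{a/(a-1)}$ rows. By (5), the number of rows needed for bounded PE is much smaller. Its order is $p^{1/(a-1)}$ for $a<2$, $p\log^2p$ for $a=2$, and $p$ for $a>2$.

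## 5 Discussion and conclusion

The heavy hitter bound of [17] is one case of a general law. The role of $k$ is played by $k_{\rm eff}$, the effective number of samples is $r-p$, and the last unit of leverage contributes a separate term. No rule for choosing rows, however expensive, improves on this law in the worst case.

Several questions remain. For $r-p=O(\sqrt p)$ there is still a gap between Theorem 2 and (1). When $\Gamma$ is not negligible, we determine $\mathcal R$ only up to a constant factor. Our hard designs obey the prescribed tail bounds, but their scores need not equal $\ell$ exactly. Finally, the sampler of Theorem 1 uses an orthonormal basis of $X$, and we have not shown that its guarantee can be reached in $o(np^2)$ time.

## A Auxiliary Results

### A.1 Proof of Lemma 1

We may assume $\operatorname{rank}(SU)=p$. Put $A=(SU)^\dagger S$. Then $AU=I$ and $X(\beta_S-\beta)=UA\epsilon$, so $C_{PE}(S)=\|A\|_F^2/p$. The columns of $A$ outside $T$ vanish, and the remaining ones form a left inverse of $U_T$. The left inverse of least Frobenius norm is $U_T^\dagger$, and $\|U_T^\dagger\|_F^2=\operatorname{tr}M_T^{-1}$. It is the one obtained when each row is taken once without re-scaling. ∎

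### A.2 Intermediate Results

The first lemma is a large deviation bound for one sample, with multiplicities, from a random design.

**Lemma 2.** *Let $U$ be uniformly distributed among $N\times p$ matrices with orthonormal columns. Let $w\in\mathbb Z_{\ge0}^N$ have sum $s\ge p$, and put $M(w)=U^T\operatorname{diag}(w)U$. Let $K\ge2$ and $j\ge1$ be integers with $k=Kj\le p$. With probability at least $1-p\,e^{-k^2/(2K^3)}$, either $M(w)$ is singular or*
$$
\frac1p\operatorname{tr}M(w)^{-1}\ge\Big(1-\frac1K\Big)^4\frac{N-p+k}{s-p+k}.
$$

The second lemma builds block-diagonal designs that respect a profile. Let $I_i=[p-\tau_{i-1},p-\tau_i)$, an interval of length $\ell_i$. Define the positive non-increasing function $\lambda$ on $[0,p)$ by $\lambda=\ell_i$ on $I_i$. Put $F(x)=\int_0^x dy/\lambda(y)$, and note that $F(p-\tau_k)\le k$.

**Lemma 3.** *Let $0=x_0<\dots<x_B\le p$ be integers, and put*
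$$
m_b=x_b-x_{b-1},\qquad\lambda_b=\lambda(x_{b-1}),\qquad N_b=\lfloor m_b/\lambda_b\rfloor\ge m_b .
$$
*Form a block-diagonal matrix from any $N_b\times m_b$ blocks with orthonormal columns, with the rows of each block sorted by decreasing norm. It has at most $F(x_B)\le n$ rows. After padding it with zero rows, its first $k$ rows have total squared norm at least $\min\{p-\tau_k,x_B\}$, for every $k\le n$.*

### A.3 Proof of Lemma 2

Write $W=\operatorname{diag}(w)$, $M=M(w)$, $\sigma=s-p+k$ and $d=N-p+k$. Fix a set $J$ of $k$ columns. Let $U_1$ consist of these columns and $U_2$ of the others, and condition on $U_2$. We may assume that $W^{1/2}U_2$ has rank $p-k$, since otherwise $M$ is singular.

Let $P$ be the orthogonal projection onto the range of $W^{1/2}U_2$, and put $H=W^{1/2}(I-P)W^{1/2}$. Then $H\succeq0$ and $HU_2=0$. The range of $P$ lies in the range of $W$, on which $W\succeq I$ because the weights are integers. Therefore
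$$
\operatorname{tr}H=s-\operatorname{tr}(PW)\le\sigma .
$$
Let $H'$ be obtained from $H$ by setting its $j$ largest eigenvalues to zero. The eigenvalues $\mu_i$ of $H'$ satisfy $\mu_i\le\sigma/j$ and $\sum_i\mu_i\le\sigma$.

If $M$ is invertible, the Schur complement formula gives $(M^{-1})_{JJ}=(U_1^THU_1)^{-1}$. Since $H-H'$ has rank at most $j$, Weyl's inequalities show that the $k-j$ smallest eigenvalues of $U_1^THU_1$ sum to at most $\operatorname{tr}(U_1^TH'U_1)$. By Cauchy–Schwarz,
$$
\operatorname{tr}(M^{-1})_{JJ}\ge\frac{(k-j)^2d}{Z},\qquad Z=d\operatorname{tr}(U_1^TH'U_1).\tag{7}
$$

We now bound $Z$. Given $U_2$, the matrix $U_1$ is a uniform orthonormal $k$-frame in the $d$-dimensional space $\operatorname{range}(U_2)^\perp$. This space contains the range of $H'$. Let $G$ have $k$ independent standard Gaussian columns in it. We may realize $U_1$ through the polar decomposition $G=U_1(G^TG)^{1/2}$, in which $G^TG$ is independent of $U_1$ and has mean $dI$. Hence
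$$
Z=\mathbb E\big[\operatorname{tr}(G^TH'G)\mid U_1\big].
$$

Take $\gamma=j/(2K\sigma)$, so that $2\gamma\mu_i\le1/K$. Jensen's inequality and $-\log(1-y)\le y/(1-y)$ give
$$
\log\mathbb E\,e^{\gamma Z}\le-\frac k2\sum_i\log(1-2\gamma\mu_i)\le\frac{\gamma k\sigma}{1-1/K}.
$$
Note that $\gamma k\sigma/K=k^2/(2K^3)$. By Markov's inequality, with probability at least $1-e^{-k^2/(2K^3)}$,
$$
Z\le k\sigma\Big(\frac1{1-1/K}+\frac1K\Big)\le\frac{k\sigma}{(1-1/K)^2}.
$$
On this event, (7) yields $\operatorname{tr}(M^{-1})_{JJ}\ge k(1-1/K)^4d/\sigma$.

Apply this to the $p$ cyclic intervals $J$ of length $k$, and take a union bound. Each column lies in exactly $k$ of these intervals, so summing the inequalities proves the lemma. ∎

### A.4 Proof of Lemma 3

Let $\phi$ be the piecewise linear function with $\phi(0)=0$ that rises by $m_b$ over the $N_b$ rows of block $b$. The rows of that block have total squared norm $m_b$ and are sorted. Hence the first $k$ rows have total squared norm at least $\phi(k)$, for $k\le\sum_bN_b$.

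At any height $y\in[x_{b-1},x_b)$, the slope of $\phi$ is $m_b/N_b\ge\lambda_b\ge\lambda(y)$. It follows that $\phi^{-1}\le F$ on $[0,x_B]$. At $x_B$ this bounds the number of rows. At $y=\min\{p-\tau_k,x_B\}$ it gives $\phi^{-1}(y)\le k$, which is the second claim. ∎

## B Proof of Main Theorems

### B.1 Proof of Theorem 1

By a change of basis we may take $X=U$. The case $r=n$ is immediate, so let $h=n-r\ge1$. Suppose first that all $q_i<1$.

Let $V$ be an orthonormal basis of $\operatorname{range}(U)^\perp$, and put
$$
D=Q^{-1}-I\succ0,\qquad L=D^{1/2}VV^TD^{1/2}.
$$
The non-zero eigenvalues $d_1,\dots,d_{n-p}$ of $L$ are the eigenvalues of $V^TDV$. Write $e_h(L)$ for the sum of the $h\times h$ principal minors of $L$, which is also the $h$-th elementary symmetric polynomial of its eigenvalues.

Draw a set $J$ of $h$ rows with probability $\det(L_{JJ})/e_h(L)$, and let $T$ be its complement. Here $U_J$ denotes the rows of $U$ in $J$. We have
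$$
\det L_{JJ}=\det(I-U_JU_J^T)\prod_{i\in J}D_{ii}=\det(M_T)\prod_{i\in J}D_{ii}.
$$
So this is the distribution of Section 3.1, and it is supported on full-rank sets.

Fix $v\in\mathbb R^p$ and put $a=D^{1/2}Uv$. The Woodbury identity, applied to $M_T=I-U_J^TU_J$, gives
$$
v^TM_T^{-1}v-\|v\|_2^2=a_J^TL_{JJ}^{-1}a_J=\frac{\det(L+aa^T)_{JJ}-\det L_{JJ}}{\det L_{JJ}}.
$$
The numerator is non-negative also when $L_{JJ}$ is singular. Summing over $J$,
$$
\mathbb E\,v^TM_T^{-1}v-\|v\|_2^2\le\frac{e_h(L+aa^T)-e_h(L)}{e_h(L)}\le\frac{e_{h-1}(L)}{e_h(L)}\,\|a\|_2^2 .\tag{8}
$$
For the last step, work in an eigenbasis of $L$. There the numerator equals $\sum_i a_i^2e_{h-1}^{(i)}$, where $e_{h-1}^{(i)}\le e_{h-1}(L)$ is computed without the $i$-th eigenvalue.

It remains to show that $e_{h-1}(L)\le e_h(L)$. Let $\xi$ be a sum of independent Bernoulli variables with means $d_i/(1+d_i)$. Then $\mathbb P(\xi=j)$ is proportional to $e_j(L)$, and
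$$
\mathbb E\,\xi=n-p-\operatorname{tr}(V^TQ^{-1}V)^{-1}\ge n-p-\operatorname{tr}(V^TQV)=n-p-\sum_i(1-\ell_i)q_i\ge h .
$$
Here we used the standard inequality $(V^TQ^{-1}V)^{-1}\preceq V^TQV$.

Darroch's theorem [5] states that a sum of independent Bernoulli variables has a unimodal law whose modes are at distance less than $1$ from its mean. Every mode of $\xi$ is thus at least $h$, so $e_{h-1}(L)\le e_h(L)$. Now (8) gives
$$
\mathbb E\,M_T^{-1}\preceq I+U^TDU=U^TQ^{-1}U .
$$

If some $q_i=1$, apply this to $(1-\delta)q$ and let $\delta\to0$. The distributions live on the finite family of full-rank sets of size $r$, so a subsequence converges, and its limit satisfies the bound. Taking traces and using Lemma 1 gives the statement about the PE. ∎

### B.2 Proof of Theorem 2

Put $K=\lceil7/\eta\rceil$, $j=\lceil2K^{3/2}\sqrt p\,\rceil$ and $k=Kj$, so that $k\le c_\eta\sqrt p$. The ratio $(n-p+x)/(r-p+x)$ is non-increasing in $x>0$. By Lemma 1, it therefore suffices to find a design with
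$$
\frac1p\operatorname{tr}M_T^{-1}\ge(1-\eta)\frac{n-p+k}{|T|-p+k}\tag{9}
$$
for every full-rank set $T$.

If $k>p$, take a design whose leverage scores all equal $p/n$; one exists by the Schur–Horn theorem. Then $\frac1p\operatorname{tr}M_T^{-1}\ge p/\operatorname{tr}M_T=n/|T|$, which implies (9). Assume from now on that $k\le p$.

**The base design.** Let $\nu=\max\{1,\lfloor n/(Kp)\rfloor\}$ and $N=\lfloor n/\nu\rfloor$. Then $p\le N\le2Kp$, and
$$
\nu(N-p+k)\ge(1-1/K)(n-p+k).\tag{10}
$$
This is clear if $\nu=1$. Otherwise the left side is at least $n-\nu p\ge(1-1/K)n$.

At most $2^{(K+2)N}$ vectors $w\in\mathbb Z_{\ge0}^N$ have sum $s\le(K+1)N$. Since $K\ge7$,
$$
p\,2^{(K+2)N}<e^{2K^2p}\le e^{k^2/(2K^3)}.
$$
By a union bound, some $N\times p$ matrix $U$ satisfies the conclusion of Lemma 2 for all of these $w$ at once. Fix such a $U$.

**Larger samples.** Suppose that $w$ has sum $s>(K+1)N$ and that $M(w)$ is invertible. Put $a=s/(KN)$ and $w_i'=\lceil w_i/a\rceil$. Then $w'$ has sum $s'\le(K+1)N$, and $M(w)\preceq aM(w')$. Moreover,
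$$
a(s'-p+k)\le(1+1/K)\,s\le(1+1/K)^2(s-p+k),
$$
where the last step uses $p\le N<s/(K+1)$. Thus every $w$ with $M(w)$ invertible, whatever its sum $s$, satisfies
$$
\frac1p\operatorname{tr}M(w)^{-1}\ge\Big(1-\frac1K\Big)^6\frac{N-p+k}{s-p+k}.\tag{11}
$$

**The final design.** Take $\nu$ copies of each row of $U/\sqrt\nu$, and add $n-\nu N$ zero rows. This matrix has orthonormal columns. A set $T$ of its rows has $M_T=M(w)/\nu$ for some $w$ with sum at most $|T|$. Combining (10) and (11) gives (9), because $(1-1/K)^7\ge1-\eta$. ∎

### B.3 Proof of Theorem 3

Put $t=r-p$ and $\delta=\eta/3$. Then $t\ge\eta p$ and $r/t\le2/\eta$. Let $k_*$ attain the minimum in (3), so that $k_*\ge r$ and $k_*>n_1$. Set $\rho=\delta t/k_*\le1$. Then
$$
\frac1{p\rho}\le\frac1{p\rho(1-\tau_{k_*})}=\frac{r}{\delta t}\Gamma\le\frac{6}{\eta^2}\Gamma.\tag{12}
$$

**Step 1: the upper bound.** Let $q^*$ minimize (2). Sorting its entries in non-increasing order increases neither sum in (2), so we may assume that it is sorted. Define a non-increasing sequence by
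$$
q_i=\max\{(1-\delta)q_i^*,\rho\}\quad(i\le n_1),\qquad q_i=\rho\quad(n_1<i\le n).
$$

Let $X\in\mathcal X(\ell)$, and order its rows so that its leverage scores $\ell_i'$ are non-increasing. The partial sums of $\ell'$ dominate those of $\ell$, and the totals agree. Summation by parts, together with $\tau_{n_1}<2$, gives
$$
\sum_{i\le k_*}(1-\ell_i')q_i\le\sum_{i\le k_*}(1-\ell_i)q_i\le(1-\delta)t+k_*\rho=t,\tag{13}
$$
$$
\sum_{i\le n}\frac{\ell_i'}{q_i}\le\sum_{i\le n}\frac{\ell_i}{q_i}\le\frac{p\Psi}{1-\delta}+\frac2\rho.\tag{14}
$$

Let $G=\sum_{i\le k_*}u_iu_i^T$. The matrix $I-G$ is positive semidefinite with trace at most $\tau_{k_*}<1$. Since $(1-x)^{-1}-(1-x)\le2x/(1-x)$ for $0\le x<1$, we get
$$
\operatorname{tr}(G^{-1}-G)\le\frac{2}{1-\tau_{k_*}}.
$$

The first $k_*$ rows of $U$ form a matrix of rank $p$ with leverage scores $u_i^TG^{-1}u_i\ge\ell_i'$. By (13), Theorem 1 applies to this matrix. It yields a set $T$ of $r$ rows with
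$$
\operatorname{tr}M_T^{-1}\le\sum_{i\le k_*}\frac{u_i^TG^{-2}u_i}{q_i}\le\sum_{i\le k_*}\frac{\ell_i'}{q_i}+\frac{\operatorname{tr}(G^{-1}-G)}{\rho},
$$
where we used $G^{-2}\succeq I$ and $q_i\ge\rho$. By (12) and (14),
$$
\mathcal R\le(1+\eta)\Psi+24\,\eta^{-2}\,\Gamma .
$$

**Step 2: the lower bound in terms of $\Psi$.** Let $m=\lceil(2c_\delta/(\delta\eta))^2\rceil$, which depends only on $\eta$. Let $n_m$ be the number of indices $i\ge1$ with $\tau_i\ge m$. Define $\Psi'$ as in (2), but with $n_m$ in place of $n_1$ and with budget $(1+\delta)t$. We claim that
$$
\mathcal R\ge(1-\delta)\Psi'.\tag{15}
$$

If $m\ge p$, then $\Psi'=0$ and there is nothing to prove. Otherwise apply Lemma 3 with $B=\lceil p/m\rceil$, $x_B=p$ and $m_1\le m=m_2=\dots=m_B$. For block $b$, use the $N_b\times m_b$ design of Theorem 2 with parameter $\delta$. The resulting design lies in $\mathcal X(\ell)$.

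Let $T$ be a full-rank set of at most $r$ rows, with $r_b\ge m_b$ rows in block $b$. Put
$$
k_b=c_\delta\sqrt{m_b},\qquad\theta_b=\frac{r_b-m_b+k_b}{N_b-m_b+k_b}\in(0,1].
$$
Theorem 2 gives
$$
\operatorname{tr}M_T^{-1}\ge(1-\delta)\sum_b\frac{m_b}{\theta_b}.\tag{16}
$$
Since $m_b/\lambda_b\le N_b+k_b$, we also have
$$
\sum_b\theta_bm_b\Big(\frac1{\lambda_b}-1\Big)\le\sum_b(r_b-m_b+k_b)\le t+\frac{2c_\delta p}{\sqrt m}\le(1+\delta)t.\tag{17}
$$

We turn the $\theta_b$ into feasible rates by shifting them one block. Define $g$ on $[0,p-m)$ by $g=\theta_{b+1}$ on $[x_{b-1},x_b)$, for $b<B$. This interval has length at most $m_{b+1}$, and $\lambda\ge\lambda_{b+1}$ on it. For $i\le n_m$ we have $I_i\subset[0,p-m)$, and we let $q_i\in(0,1]$ be the average of $g$ over $I_i$. By (17),
$$
\sum_{i\le n_m}(1-\ell_i)q_i\le\int_0^{p-m}g(y)\Big(\frac1{\lambda(y)}-1\Big)dy\le(1+\delta)t .
$$
So $q$ is feasible for $\Psi'$. By Jensen's inequality,
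$$
p\Psi'\le\sum_{i\le n_m}\frac{\ell_i}{q_i}\le\int_0^{p-m}\frac{dy}{g(y)}\le\sum_b\frac{m_b}{\theta_b}.
$$
Together with (16) and Lemma 1, this proves (15).

To compare $\Psi'$ with $\Psi$, extend a minimizer for $\Psi'$ by setting $q_i=\rho$ for $n_m<i\le n_1$. These rows have total leverage at most $m$, and they add at most $k_*\rho=\delta t$ to the budget. Dividing all rates by $1+2\delta$ makes them feasible in (2). Hence
$$
\Psi\le(1+2\delta)\Big(\Psi'+\frac m{p\rho}\Big).
$$
By (12) and (15), $\mathcal R\ge(1-\eta)\Psi-6m\eta^{-2}\Gamma$.

**Step 3: the lower bound in terms of $\Gamma$.** Put $\Delta=1/(p\Gamma)$. By (3) and the monotonicity of the tails,
$$
1-\tau_k\le\Delta\max\{1,k/r\}\qquad\text{for all }k.\tag{18}
$$

Apply Lemma 3 with $x_b=b$ for $0\le b\le p-1$, taking each block to be a constant unit column. This gives $p-1$ orthonormal columns supported on the first $N$ rows. Since $F(p-1)<F(p-\tau_{n_1+1})\le n_1+1$, we have $N\le n_1<n$.

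We add one more column, spread as thinly as the profile allows. Define $z\in\mathbb R^n$ as follows.

- On blocks with one row, $z$ is zero.
- On each larger block, its entries lie in $\{1,-1,-2\}\cdot\sqrt{\Delta/t}$ and sum to zero.
- Beyond the blocks, $z_{N+1}=\sqrt\Delta$, and $z_i=\sqrt{\Delta/t}$ for $i>N+1$.

Then $z$ is orthogonal to the first $p-1$ columns. At most $p-1$ of its entries vanish, so for $k>N$, (18) gives
$$
\sum_{i\le k}z_i^2\ge\Delta+\frac{(k-p)_+}{t}\Delta\ge\Delta\max\{1,k/r\}\ge1-\tau_k .
$$
In particular, $\|z\|_2\ge1$.

We shrink $z$ to a unit vector $v$. If its first $N$ entries already have norm at least $1$, normalize them and set the others to zero. Otherwise reduce the entries one at a time, starting from the last, until the norm is $1$. In both cases $v$ is orthogonal to the first $p-1$ columns, $|v_i|\le|z_i|$, and $\sum_{i\le k}v_i^2\ge1-\tau_k$ for $k>N$.

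Append $v$ as the last column. For $k>N$, the first $k$ rows have total leverage at least $(p-1)+(1-\tau_k)=p-\tau_k$. For $k\le N$ the same bound follows from Lemma 3, since then $\tau_k\ge1$. The design therefore lies in $\mathcal X(\ell)$.

Every set $T$ of at most $r$ rows has
$$
(M_T)_{pp}=\|v_T\|_2^2\le\Delta+\frac{4r\Delta}{t}\le\frac{10\Delta}{\eta}.
$$
Consequently,
$$
\frac1p\operatorname{tr}M_T^{-1}\ge\frac1{p\,(M_T)_{pp}}\ge\frac{\eta}{10}\Gamma .
$$
The three steps prove the theorem with $C_\eta=24m/\eta^2$. ∎

## References

1. I. Abraham and O. Neiman. Using petal-decompositions to build a low stretch spanning tree. *SIAM J. Comput.*, 2019.
2. N. Alon, R. M. Karp, D. Peleg and D. West. A graph-theoretic game and its application to the $k$-server problem. *SIAM J. Comput.*, 1995.
3. H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 2013.
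4. E. Borodow. The value of labels in data selection for least squares. arXiv:2611.28169, 2026.
5. J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1964.
6. F. R. de Hoog and R. M. M. Mattheij. Subset selection for matrices. *Linear Algebra Appl.*, 2007.
7. M. Dereziński, F. Liang and M. W. Mahoney. Bayesian experimental design using regularized determinantal point processes. *AISTATS*, 2020.
8. M. Dereziński and M. K. Warmuth. Reverse iterative volume sampling for linear regression. *J. Mach. Learn. Res.*, 2018.
9. E. Dobriban and S. Liu. Asymptotics for sketching in least squares regression. *NeurIPS*, 2019.
10. E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.
11. V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.
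12. I. Kozyrev and A. Osinsky. Subset selection for matrices by volume sampling. arXiv:2610.08576, 2026.
13. P. Ma, X. Zhang, X. Xing, J. Ma and M. W. Mahoney. Asymptotic analysis of sampling estimators for randomized numerical linear algebra algorithms. *AISTATS*, 2020.
14. A. Nikolov, M. Singh and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*, 2019.
15. D. Papailiopoulos, A. Kyrillidis and C. Boutsidis. Provable deterministic leverage score sampling. *KDD*, 2014.
16. M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *J. Mach. Learn. Res.*, 2016.
17. G. Raskutti and M. W. Mahoney. A statistical perspective on randomized sketching for ordinary least-squares. *J. Mach. Learn. Res.*, 2016. arXiv:1406.5986.
18. S. J. Szarek. Spaces with large distance to $\ell_\infty^n$ and random matrices. *Amer. J. Math.*, 1990.
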